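# Fast-forwarding an agent-based threshold policy under ordered choices and periodic injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the threshold policy of Rosset, Pesenti and Blanchini, memoryless agents pile up in the nodes of a weighted network until every new agent leaves along a shortest path. This transient can be exponentially long in the size of the input. We ask whether the route of the $k$-th agent can be found without simulating its predecessors. We assume integer costs, positive circuits, an admissible initial state, and sources that can reach a sink and are used in an explicitly listed periodic order. If each node scans its arcs in a fixed order, the answer is yes. The evolution splits into polynomially many phases, however large the costs, and within a phase every period applies the same permutation and translation to the vector of piles. The exact state at any time is then computable in polynomial time. Any other way of choosing among the permitted arcs changes each pile by less than the number of nodes. Nevertheless, exact prediction is NP-hard for random choices, and PSPACE-complete once nodes may also use any one memoryless rule that is not a fixed order. With path constraints, the algorithm is polynomial in the numerical value of the budget.

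## I. Introduction

Rosset, Pesenti and Blanchini [1] introduced a local rule by which memoryless agents, called *tokens*, find their way from the *sources* to the *sinks* of an unknown directed network. Each node $i$ holds a number $x_i$ of stopped tokens. A token that arrives at $i$ may cross an arc $(i,j)$ of cost $\gamma_{ij}$ if

$$x_i+1-x_j>\gamma_{ij}.\tag{1}$$

If no arc passes this test, the token stops and $x_i$ grows by one. Eventually the piles stop growing, and all further tokens leave along shortest paths.

Much less is known about what happens before then. The bound in [1] on the number of stopped tokens is proportional to the largest cost, hence exponential in the number of its digits. The transient itself is examined there by simulation, in one case for over $10^7$ injections. With several sources, the piles grown from different sources meet and interact, and the state depends on the order of the injections. It also depends on which arc a token takes when several satisfy (1). Two models are used in [1]: the *deterministic* one takes the first such arc in a fixed order, and the *stochastic* one takes a random one.

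Our question is the following: *can an observer who knows the network tell where the $k$-th token goes, without going through the first $k-1$?*

Consider a network of $n$ nodes, started from an admissible state, whose sources receive tokens according to a list of length $p$ that is repeated forever. Call one pass through the list a *round*. Under the assumptions of Section II, we prove the following.

- In the deterministic model, the infinite sequence of rounds splits into at most $1+4n^3p^2$ intervals. On each of them a round acts as $x\mapsto Px+c$, for a fixed permutation matrix $P$ and a fixed integer vector $c$. The bound does not involve the costs.
- This description can be computed in polynomial time. So can the route of the $k$-th token, with $k$ written in binary, the first successful token of each source, and the final state.
- Two runs that differ only in their choices among the permitted arcs never differ by more than $n-1$ tokens at any node. This supports the observation in [1] that the two models behave alike.
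- Exact prediction nevertheless separates them. It is NP-hard in the stochastic model. It is PSPACE-complete if nodes may use, besides fixed orders, any one deterministic memoryless rule that is not a fixed order.

We also treat the constrained system of [1], and a variant in which arcs are polled cyclically and costs may change periodically. Our algorithm predicts the transient and does not shorten it. Its running time has high degree, so it improves on direct simulation only when the costs are large compared with $n$ and $p$.

### A. Related works

The piles of [1] play the role of the prices in Bertsekas' auction algorithm [2]. With unit costs and random choices on a grid, the policy is close to the growing sandpile of Evans and Rezakhanlou [3], who determined its continuum limit. We are concerned with the exact integer state.

The closest structural results concern maps that are nonexpansive in the $\ell_1$ norm. Their bounded orbits converge to periodic orbits [4], whose periods are controlled through lattices and permutations [5], [6]. These results describe the limit. For the threshold policy the limit is a fixed point, and we need a permutation structure throughout the transient.

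The closest algorithmic results are those of Mayr and Subramanian [7] and Feder [8] on networks of nonexpansive gates, such as comparators; see also [9]. They show that nonexpansiveness makes stability and convergence questions tractable, and that the ability to copy a bit destroys this. Theorems 2 and 4 follow the same dividing line. Those works deal with hypercubes and products of finite metric spaces. Applying them directly here would mean writing the piles in unary, which brings back the dependence on the magnitude of the costs.

Eppstein [10] showed that iterating piecewise linear bijections exponentially many times is as hard as polynomial-space computation, and identified a tractable special case. Fan and Kim [11] recently gave a polynomial algorithm for ARRIVAL, which also returns the configuration of a periodic routing network at a time written in binary. There a node decides from its own number of visits, whereas here it compares its pile with those of its neighbours. We know of no earlier polynomial algorithm for the transient of the threshold policy.

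Several of our tools are classical:

- the Crandall–Tartar argument [12] and the Lovász extension [13], in Lemma 2;
- a weak form of the Fine–Wilf theorem [14], in Lemma 4;
- the description of a sublattice by its two-dimensional projections [15], in Lemma 5;
- the analysis of greedy edge orientation [16], in Theorem 3;
- the characterization of choice functions induced by an order [17], in Theorem 4.

We prove the forms that we use.

Section II states the problem. Section III solves it for the unconstrained system, and Section IV for the constrained one. Section V gives two examples and Section VI concludes. All proofs are collected in the Appendix.

## II. Definitions and Problem statement

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed network with $n\ge2$ nodes and costs $\gamma_{ij}\in\mathbb Z$. Let $\mathcal S$ and $\mathcal T$ be disjoint nonempty sets of sources and sinks. Arcs leaving a sink are never used, and we delete them. The *length* of a path or circuit is the sum of its costs. We write $d(i,j)$ for the length of a shortest path from $i$ to $j$, and $D_s=\min_{t\in\mathcal T}d(s,t)$.

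Inequalities, floors, maxima $\vee$ and minima $\wedge$ of vectors are taken entry by entry. We write $e_i$ for the $i$-th unit vector, $\mathbf 1$ for the all-ones vector, $V(x)=\sum_i x_i$, and $\|\cdot\|$ for the Euclidean norm.

**Definition 1 (Admissibility, tight arcs).** A vector $x\in\mathbb R^n$ is *admissible* if $x_i-x_j\le\gamma_{ij}$ for all $(i,j)\in\mathcal A$. An arc is *tight* if equality holds. A *state* is an integer vector that vanishes on $\mathcal T$.

In an admissible state, an arc satisfies (1) exactly when it is tight. A token therefore follows tight arcs until it reaches a sink, where it *leaves*, or another node $a$ with no tight outgoing arc. In the second case it is *lost*, and the state becomes $x+e_a$.

**Definition 2 (Choice models).** A *choice rule* for a node with $d$ outgoing arcs is a map $\varphi$ that assigns to every nonempty $B\subseteq\{1,\dots,d\}$ an element of $B$. A token that finds the set $B$ of arcs tight takes arc $\varphi(B)$. The rule is *ordered* if $\varphi(B)$ is always the first element of $B$ in some fixed linear order. In the *deterministic model* every node uses an ordered rule. In the *stochastic model* every choice is uniform among the tight arcs, independently of the past.

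**Assumption 1.**

1. Every source has a path to a sink.
2. Every circuit has positive length.
3. The initial state $x(0)$ is admissible.
4. Each token leaves or stops before the next one is injected.

**Assumption 2.** Tokens are injected at $s_1,\dots,s_p,s_1,\dots,s_p,\dots$. The list $s_1,\dots,s_p$ is given explicitly and contains every source, possibly several times.

Condition 3 holds for $x(0)=0$ when the costs are nonnegative. As in [1], negative entries of a state are allowed.

Under Assumption 1 the tight arcs contain no circuit, so every token leaves or stops, and the state remains admissible. Summing the admissibility inequalities along a path gives $x_i-x_j\le d(i,j)$, with equality if there is a tight path from $i$ to $j$. In particular $x_s\le D_s$, with equality whenever a token from $s$ leaves [1, Theorems 1 and 4].

We denote by $x(k)$ the state after $k$ tokens and by $y_r=x(rp)$ the state after $r$ rounds. Let $\Gamma\ge2$ be an integer bound on all $|\gamma_{ij}|$ and $|x_i(0)|$.

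**Problem 1.** Given the system and an integer $k\ge 1$, compute $x(k)$ and the route of the $k$-th token in time polynomial in $n$, $p$, $\log\Gamma$ and $\log k$.

## III. The unconstrained problem

We start with the deterministic model. The maps that will describe its evolution are the following.

**Definition 3 (Affine permutation).** An *affine permutation* is a map $\Lambda x=Px+c$, where $P$ is a permutation matrix and $c\in\mathbb Z^n$.

For the moment, let the sinks keep the tokens they receive. For an admissible $x\in\mathbb Z^n$ with arbitrary sink entries, put $F_s(x)=x+e_a$, where $a$ is the last node visited by a token injected at $s$.

**Lemma 1 (Order preservation).** In the deterministic model, under Assumption 1.2, admissible integer vectors $x\le x'$ satisfy $F_s(x)\le F_s(x')$.

This is the only point in the analysis of the deterministic model where the fixed order of the arcs is used. It allows us to extend the dynamics to real vectors.

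**Definition 4 (Fold).** Let $K\subseteq\mathbb R^n$ be convex and closed under $\vee$ and $\wedge$. A map $\Phi:K\to\mathbb R^n$ is a *fold* if:

- (F1) it is order preserving;
- (F2) it is nonexpansive in both the $\ell_1$ norm and the Euclidean norm;
- (F3) for each $x\in K$ we have $\Phi(x)=Px+c$, for some $c\in\mathbb Z^n$ and some $0/1$ matrix $P$ with at most one $1$ in each row and column. Both $P$ and $c$ may depend on $x$.

Folds send integer vectors to integer vectors, and a composition of folds is a fold.

**Lemma 2 (Extension).** Let $K\subseteq\mathbb R^n$ be defined by a possibly empty family of inequalities $x_i-x_j\le\gamma_{ij}$ with integer right-hand sides. Let $F$ be an order-preserving map of $K\cap\mathbb Z^n$ into itself, such that $F(x+\mathbf 1)=F(x)+\mathbf 1$ and $V(F(x))-V(x)$ is constant. Then

$$\widehat F(x)=\int_0^1F(\lfloor x+\theta\mathbf 1\rfloor)\,d\theta\tag{2}$$

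is a fold from $K$ to $K$ that agrees with $F$ on integer vectors.

Lemma 2 applies to $F_s$, because tightness depends only on differences and $V(F_s(x))=V(x)+1$.

We now restore the sinks. Let $Z$ be the linear map that sets the sink entries to zero; it is a fold. Let $K_0$ be the set of admissible real vectors that vanish on $\mathcal T$. If $x\in K_0$ and $0\le\theta<1$, then $\lfloor x+\theta\mathbf 1\rfloor$ is an admissible state, and so is its image under $ZF_s$. Averaging over $\theta$ shows that $Z\widehat F_s$ maps $K_0$ into itself. Hence

$$y_{r+1}=\Phi(y_r),\qquad \Phi=(Z\widehat F_{s_p})\circ\cdots\circ(Z\widehat F_{s_1}),\tag{3}$$

and $\Phi$ is a fold from $K_0$ to $K_0$.

The next three lemmas concern arbitrary folds and affine permutations. The first says that, on a finite set of integer points, a fold either brings two points strictly closer or acts as an affine permutation.

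**Lemma 3 (Rigidity).** Let $\Phi$ be a fold on $K$, and let $Y\subseteq K\cap\mathbb Z^n$ be finite and nonempty. If $\|\Phi(u)-\Phi(v)\|=\|u-v\|$ for all $u,v\in Y$, then $\Phi$ agrees on $Y$ with an affine permutation.

**Lemma 4 (Unique continuation).** Let $\Lambda,\Lambda'$ be affine permutations and let $z\in\mathbb Z^n$. Each entry of $\Lambda^{t+1}z-\Lambda^tz$ is periodic in $t$, with a period at most $n$. If $\Lambda^tz=\Lambda'^tz$ for $0\le t\le2n$, then this holds for all $t\ge0$.

Different entries may have different periods, and their common period can be superpolynomial (Example 2). One might therefore fear that a rare coincidence among many nodes interrupts an otherwise regular evolution. The next lemma excludes this: an extrapolation of any length can be verified at its two ends.

**Lemma 5 (Two windows suffice).** Let $\Phi$ be a fold on $K$ and $\Lambda$ an affine permutation. Put $z_t=\Lambda^tz$ for some $z\in\mathbb Z^n$, and

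$$E=\{x\in K:\Phi(x)=\Lambda x\}.$$

Let $h\ge0$ be an integer. If $z_t\in E$ for $0\le t<n^2$ and for $h\le t<h+n^2$, then $z_t\in E$ for all $0\le t<h+n^2$.

Given an integer orbit $y_0,y_1,\dots$, call an interval $I$ of nonnegative integers *regular* if a single affine permutation $\Lambda$ satisfies $y_{r+1}=\Lambda y_r$ for all $r\in I$. A one-point interval is regular, since a translation will do. Take the longest regular interval starting at $0$, then the longest one starting right after it, and so on. These intervals are the *phases* of the orbit.

**Theorem 1 (Orbits of folds).** Let $n\ge2$, let $\Phi:K\to K$ be a fold, and let $y_r=\Phi^r(y_0)$ with $y_0\in K\cap\mathbb Z^n$. Put $\delta=\|y_1-y_0\|$.

a) The orbit has at most $1+4n^3\delta^2$ phases.

b) Suppose that a routine tests whether an integer vector is in $K$ and, if so, returns its image. For any $R\ge2$, the phases up to time $R$, with an affine permutation for each, can be computed with $O(n^5(1+\delta^2)\log R)$ calls. The remaining work is polynomial in $n$, $\delta$, $\log R$ and the bit length of $y_0$.

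### A. Main result: exact prediction of the transient

One round adds at most $p$ tokens to the network, so $\delta\le p$ in (3), whatever the costs.

**Theorem 2 (Fast-forwarding).** Consider the deterministic model under Assumptions 1 and 2.

a) The sequence $y_0,y_1,\dots$ has at most $1+4n^3p^2$ phases. Within a phase, the number of tokens lost at each node per round is periodic, with a period of at most $n$ rounds.

b) The sequence is constant from $R=2n^2\Gamma$ on. Its phases up to $R$, with their affine permutations, can be computed by simulating $O(n^5p^3\log(n\Gamma))$ tokens from suitably chosen states.

c) Problem 1 is solvable. The final state, the index of the first token of each source that leaves, and the number of tokens lost by each source are computable in time polynomial in $n$, $p$ and $\log\Gamma$.

If the state is not admissible, for instance after a cost has dropped, tokens that had stopped must move again. Theorem 1 covers the following way of scheduling them, in which tokens advance one arc at a time.

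A *polled system* repeats a given list of $p$ operations. An operation is either an injection $x\leftarrow x+e_s$ or a *poll* $(i,j,\gamma)$, with $i\ne j$ and $\gamma\in\mathbb Z$. A poll performs $x\leftarrow x-e_i+e_j$ if $x_i-x_j>\gamma$, and does nothing otherwise. Sinks are emptied after every operation. An arc may occur in the list with several costs, so the network may change periodically. Here $\Gamma$ bounds the absolute values of the listed costs and of the initial entries.

**Corollary 1 (Polled dynamic networks).** Consider a polled system with any initial state, without Assumption 1. Its sequence of rounds has at most $1+8n^3p^2$ phases. Its state after $k$ operations is computable in time polynomial in $n$, $p$, $\log\Gamma$ and $\log k$.

### B. Other choice models

The effects of different choices do not accumulate over time.

**Theorem 3 (All runs stay close).** Under Assumption 1, let $x(k)$ and $x'(k)$ be two runs with the same initial state and the same sequence of injections, periodic or not. The choices among tight arcs are arbitrary in both. Then

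$$|x_i(k)-x_i'(k)|\le n-1\qquad\text{for all }i\text{ and }k.$$

Moreover, once a token from a source $s$ has left in one run, the other run loses at most $n(n-1)$ further tokens from $s$.

Under periodic injection, Theorem 2 therefore predicts every realization of the stochastic model to within $n-1$ tokens per node. Exact prediction is a different matter, even if we only ask whether a given token leaves.

**Theorem 4 (Hardness without fixed orders).** Restrict attention to systems that satisfy Assumptions 1 and 2 and have one sink, $x(0)=0$, and positive costs, all but one of which lie in $\{2,3,4\}$. Let $k$ be given in binary.

a) In the stochastic model, it is NP-hard to distinguish instances in which token $k$ leaves with probability $1$ from those in which it leaves with probability at most $1/2$.

b) Fix any choice rule $\varphi$ on $d$ arcs that is not ordered. If each node uses either an ordered rule or, when it has $d$ outgoing arcs, the rule $\varphi$, then deciding whether token $k$ leaves is PSPACE-complete.

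**Remark 1.** An example for b), with $d=3$, is the rule "take the second tight arc, unless there is only one". Theorems 2 and 4 show that, unless $\mathrm P=\mathrm{PSPACE}$, no choice rule can be added to the deterministic model of [1] without losing polynomial-time prediction.

## IV. The constrained problem

In the constrained system of [1], each arc also has a secondary cost $\sigma_{ij}$, which we take to be a nonnegative integer. A path is *feasible* if its secondary costs sum to at most $C_{max}$. A token remembers the secondary cost $c$ that it has paid, and each node keeps a separate pile $x_i^c$ for each $c$.

By [1, Remark 7], this is the unconstrained system on the *expanded network* $\mathcal G_E$. That network has $n_E=n(C_{max}+1)$ nodes $i^c$, with $0\le c\le C_{max}$. It has an arc $(i^c,j^{c+\sigma_{ij}})$ of cost $\gamma_{ij}$ whenever $(i,j)\in\mathcal A$ and $c+\sigma_{ij}\le C_{max}$. Its sources are the nodes $s^0$ with $s\in\mathcal S$, and its sinks are the nodes $t^c$ with $t\in\mathcal T$.

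**Theorem 5 (Constrained system).** Consider the deterministic model under Assumptions 1.2, 1.4 and 2. Suppose that every source has a feasible path to a sink, and that the initial state is admissible in $\mathcal G_E$.

a) The sequence of rounds has at most $1+4n_E^3p^2$ phases. The state $x(k)$ and the route of token $k$ are computable in time polynomial in $n$, $p$, $C_{max}$, $\log\Gamma$ and $\log k$.

b) If $C_{max}$ is written in binary, computing the route of token $k$ is NP-hard, even with one source, positive costs and zero initial state.

The transient bound of [1] is pseudo-polynomial in two parameters, the largest cost and the budget. For prediction, the first dependence can thus be removed, while the second cannot unless $\mathrm P=\mathrm{NP}$. If the constraint limits the number of arcs, so that $\sigma_{ij}=1$ and $C_{max}\le n$ as in the grid example of [1], the algorithm is polynomial in the input size.

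## V. Illustrative examples

### A. Example 1: two sources that meet

Let nodes $1$ and $2$ be sources, used alternately, and let node $4$ be the sink. The arcs have costs $\gamma_{13}=g$, $\gamma_{23}=2g$ and $\gamma_{34}=3g$, where $g$ is a positive integer. From the zero state, the vector $(x_1,x_2,x_3)$ evolves as follows.

| Values of $r$ | First state | Map from $y_r$ to $y_{r+1}$ |
|---|---|---|
| $0\le r<g$ | $(0,0,0)$ | $(x_1+1,\ x_2+1,\ x_3)$ |
| $g\le r\le3g$ | $(g,g,0)$ | $(x_3+g,\ x_2+1,\ x_1-g+1)$ |
| $3g<r<6g$ | $(2g,3g+1,g+1)$ | $(x_3+g,\ x_1+g+1,\ x_2-2g+1)$ |
| $r\ge6g$ | $(4g,5g,3g)$ | $(x_1,\ x_2,\ x_3)$ |

At first the two piles grow separately. Then source $1$ shares its tokens with node $3$, and the permutation is a transposition. When source $2$ also reaches node $3$, the permutation becomes a cycle of length three. In all, $12g$ tokens are lost, but four lines describe the evolution for every $g$.

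### B. Example 2: a phase with a very long period

For each prime $q\le z$, take a star whose centre is a source with unit-cost arcs to $q-1$ leaves. Join every leaf to a common sink by an arc of cost $\Gamma\ge Q$, where $Q=\prod_{q\le z}q$. Start from zero and inject once per round at each centre.

During the first $2\Gamma$ rounds, each star loses a token at its centre, then one at each leaf in order, and then starts again. These rounds lie in one phase. In each star the first leaf takes the old value of the centre, each other leaf takes the old value of the preceding leaf, and the centre takes the old value of the last leaf plus one.

By the Chinese remainder theorem, the first $Q$ increments $y_{r+1}-y_r$ are all different. Since $n=1+\sum_{q\le z}q$, the prime number theorem gives $Q=\exp((1+o(1))\sqrt{n\ln n})$. Waiting for the increments to repeat would therefore not give a polynomial algorithm.

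## VI. Conclusion

With ordered choices and periodic injection, the transient of the threshold policy has a short exact description. It consists of polynomially many affine permutations, which can be found in polynomial time. All other choice models stay close to this trajectory, although random choices and non-ordered rules make exact prediction hard.

Two questions remain open. We do not know the true order of the largest number of phases. Nor do we know whether prediction stays polynomial when the multiplicities in the injection list are written in binary.

## Appendix

**Proof of Lemma 1.** Let the token follow the path $s=h_0,\dots,h_l=a$ in $x$. If $x_a<x'_a$, then $F_s(x)=x+e_a\le x'\le F_s(x')$.

Suppose that $x_a=x'_a$. If $(i,j)$ is an arc of the path and $x_j=x'_j$, then

$$x'_i\le x'_j+\gamma_{ij}=x_j+\gamma_{ij}=x_i\le x'_i.$$

Going backwards from $a$, we find that $x=x'$ on the whole path. So its arcs are tight in $x'$.

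Now let $i$ be on the path and let $(i,j)$ be any arc tight in $x'$. Then $x_i-x_j\ge x'_i-x'_j=\gamma_{ij}$, so this arc is tight in $x$ too. Thus at each $h_\nu$ with $\nu<l$, the arcs tight in $x'$ form a subset of those tight in $x$, and this subset contains the first of them. At $a$, no arc is tight in $x'$. The token therefore follows the same path in $x'$, and $F_s(x')=x'+e_a\ge F_s(x)$. ∎

**Proof of Lemma 2.** Since $\gamma_{ij}$ is an integer, $x_i\le x_j+\gamma_{ij}$ implies $\lfloor x_i+\theta\rfloor\le\lfloor x_j+\theta\rfloor+\gamma_{ij}$. Hence $G(\theta)=F(\lfloor x+\theta\mathbf 1\rfloor)$ is defined for all real $\theta$. The set $K$ is convex, and it is closed under $\vee$, $\wedge$ and the addition of multiples of $\mathbf 1$. It follows from (2) that $\widehat F$ maps $K$ into $K$, extends $F$, and satisfies (F1).

Since $G(\theta+1)=G(\theta)+\mathbf 1$, we have $\widehat F(x+\alpha\mathbf 1)=\widehat F(x)+\alpha\mathbf 1$ for every real $\alpha$. Since $\int_0^1\lfloor u+\theta\rfloor\,d\theta=u$, the quantity $V(\widehat F(x))-V(x)$ is constant.

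*(F2).* Let $x,y\in K$ and $\alpha\ge0$. Put $y'=y+\alpha\mathbf 1$ and $w=x\vee y'$, and write $u^+=\max(u,0)$. By (F1), $\widehat F(w)\ge\widehat F(x)\vee\widehat F(y')$. Therefore

$$\sum_i(\widehat F(x)_i-\widehat F(y)_i-\alpha)^+\le V(\widehat F(w))-V(\widehat F(y'))=V(w)-V(y')=\sum_i(x_i-y_i-\alpha)^+.$$

Adding the same inequality with $x$ and $y$ exchanged gives

$$\sum_i\big(|\widehat F(x)_i-\widehat F(y)_i|-\alpha\big)^+\le\sum_i\big(|x_i-y_i|-\alpha\big)^+.$$

For $\alpha=0$ this is the $\ell_1$ claim. Integrating over $\alpha\ge0$ gives the Euclidean claim, because $2\int_0^\infty(|u|-\alpha)^+d\alpha=u^2$.

*(F3).* Let $\theta$ increase from $0$ to $1$. Entry $i$ of $\lfloor x+\theta\mathbf 1\rfloor$ jumps once, by one, at $\theta=1-\{x_i\}$, where $\{\cdot\}$ denotes the fractional part. Every entry of $G$ is integer and nondecreasing, and $G(1)=G(0)+\mathbf 1$. So every entry of $G$ also jumps once, by one.

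As $V(G(\theta))-V(\lfloor x+\theta\mathbf 1\rfloor)$ is constant, equally many entries of the two vectors jump at each $\theta$. Hence there is a permutation $\pi$ such that $G_j$ jumps at $1-\{x_{\pi(j)}\}$. Then

$$\widehat F(x)_j=G_j(0)+\{x_{\pi(j)}\}=x_{\pi(j)}+\big(G_j(0)-\lfloor x_{\pi(j)}\rfloor\big),$$

which has the required form. ∎

**Proof of Lemma 3.** Let $(\lambda_u)_{u\in Y}$ be nonnegative weights with sum one, and let $\bar u=\sum_u\lambda_uu\in K$. For every $z$,

$$\sum_u\lambda_u\|z-u\|^2=\|z-\bar u\|^2+S,\qquad S=\tfrac12\sum_{u,v}\lambda_u\lambda_v\|u-v\|^2.$$

By hypothesis, the points $\Phi(u)$ give the same value of $S$. Apply the identity to them with $z=\Phi(\bar u)$, and use (F2):

$$\Big\|\Phi(\bar u)-\sum_u\lambda_u\Phi(u)\Big\|^2+S=\sum_u\lambda_u\|\Phi(\bar u)-\Phi(u)\|^2\le\sum_u\lambda_u\|\bar u-u\|^2=S.$$

Thus $\Phi(\bar u)=\sum_u\lambda_u\Phi(u)$. By (F3) at $\bar u$, every weight vector $\lambda$ satisfies

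$$\sum_u\lambda_u\big(\Phi(u)-Pu-c\big)=0$$

for one of countably many pairs $(P,c)$. For a fixed pair, the solutions form a null subset of the simplex of weights, unless all the vectors in parentheses vanish. So some pair satisfies $\Phi(u)=Pu+c$ for all $u\in Y$.

It remains to turn $P$ into a permutation matrix. Since $\|P(u-v)\|=\|u-v\|$ on $Y$, the entries indexed by the zero columns of $P$ are constant on $Y$. Match these columns with the zero rows, which are equally many. For each matched row $i$ and column $j$, set $P_{ij}=1$ and subtract the constant integer $u_j$ from $c_i$. This does not change $Pu+c$ on $Y$. ∎

**Proof of Lemma 4.** We have $\Lambda^{t+1}z-\Lambda^tz=P^t(\Lambda z-z)$. Entry $i$ therefore has period $q_i\le n$, the length of the cycle of the permutation through $i$.

Let $q'_i$ be the corresponding period for $\Lambda'$. The difference of the two sequences of increments in entry $i$ satisfies the linear recurrence with characteristic polynomial $(X^{q_i}-1)(X^{q'_i}-1)$. This recurrence has order at most $2n$, and the first $2n$ terms vanish. Hence all terms vanish. ∎

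**Proof of Lemma 5.** The set $E$ is the set of fixed points of $\Psi=\Lambda^{-1}\circ\Phi$, and $\Psi$ satisfies (F1) and (F2). Let $u,v\in E$.

*$E$ is convex.* If $w$ lies on the segment $[u,v]$, then $\|\Psi(w)-u\|\le\|w-u\|$ and $\|\Psi(w)-v\|\le\|w-v\|$. The only point satisfying both inequalities is $w$.

*$E$ is closed under $\vee$ and $\wedge$.* For $w=u\vee v$, (F1) gives $\Psi(w)\ge w\ge u$, while (F2) gives $\|\Psi(w)-u\|_1\le\|w-u\|_1$. So $\Psi(w)=w$. The argument for $u\wedge v$ is symmetric.

Now fix $0\le t<h+n^2$ and indices $i,j$. Put $q=q_iq_j\le n^2$, with the periods of Lemma 4. Let $t'$ and $t''$ be the least and the greatest integers in $[0,h+n^2)$ congruent to $t$ modulo $q$. Then $t'<n^2$ and $t''\ge h$, so $z_{t'},z_{t''}\in E$.

Along this residue class, entries $i$ and $j$ of $z_t$ are affine functions of $t$. Hence some convex combination $w^{ij}\in E$ of $z_{t'}$ and $z_{t''}$ agrees with $z_t$ in entries $i$ and $j$. The vector $\bigwedge_jw^{ij}$ is then at most $z_t$, and agrees with it in entry $i$. Consequently

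$$z_t=\bigvee_i\bigwedge_jw^{ij}\in E.\qquad∎$$

**Proof of Theorem 1.** Only finitely many affine permutations send $y_a$ to $y_{a+1}$. So if every interval $[a,b]$ is regular, then $[a,\infty)$ is regular, and the phases are well defined.

*a)* Let $[a,b-1]$ be a finite phase, with affine permutation $\Lambda$. Thus $[a,b]$ is not regular. Put $a'=\max(a,b-2n)$. We claim that

$$\|y_{b+1}-y_{r+1}\|<\|y_b-y_r\|\quad\text{for some }a'\le r<b.\tag{4}$$

Suppose not. Then by (F2), $\Phi$ preserves the distances from $y_b$ to $y_{a'},\dots,y_{b-1}$. It also preserves the distances among these points, since it agrees with $\Lambda$ on them. By Lemma 3, $[a',b]$ is regular, with some affine permutation $\Lambda'$. This is impossible if $a'=a$.

If $a'=b-2n$, then $\Lambda^ty_{a'}=y_{a'+t}=\Lambda'^ty_{a'}$ for $0\le t\le2n$. Lemma 4 gives $\Lambda y_b=\Lambda'y_b=y_{b+1}$. So $[a,b]$ is regular, again a contradiction. This proves (4).

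For $1\le\ell\le2n$, put $H_\ell(r)=\|y_{r+\ell}-y_r\|^2$. This is a nonnegative integer, and by (F2) it is nonincreasing in $r$. Every step of the orbit has length at most $\delta$, so $H_\ell(0)\le\ell^2\delta^2$. Hence $H_\ell$ decreases strictly at most $\ell^2\delta^2$ times.

By (4), each finite phase yields a pair $(\ell,r)$ with $r+\ell=b$ and $H_\ell(r+1)<H_\ell(r)$. Different phases yield different pairs. The number of finite phases is therefore at most

$$\delta^2\sum_{\ell=1}^{2n}\ell^2=\frac{n(2n+1)(4n+1)}3\,\delta^2\le4n^3\delta^2.$$

*b)* Put $w_r=y_{r+1}-y_r$. An interval $[a,b]$ is regular exactly when some permutation matrix $P$ satisfies $w_{r+1}=Pw_r$ for $a\le r<b$; one then takes $c=y_{a+1}-Py_a$. This means that the matrices $[w_a\cdots w_{b-1}]$ and $[w_{a+1}\cdots w_b]$ have the same rows up to order. Sorting the rows tests this and finds $P$.

Suppose that we know the start $a$ of a phase and the vector $y_a$. Compute the next $n^2$ points of the orbit. If $[a,a+n^2-1]$ is not regular, the test above finds the end of the phase. Otherwise it gives an affine permutation $\Lambda$ for this interval.

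In that case put $z_t=\Lambda^ty_a$. By the periodicity in Lemma 4, $z_t$ is computable in time polynomial in $n$, $\log t$ and the bit length of the data. Say that $h$ *passes* if $z_t\in E$ for $h\le t<h+n^2$, with $E$ as in Lemma 5. This is tested with $n^2$ calls. The value $0$ passes, so by Lemma 5, $h$ passes exactly when $z_t\in E$ for all $t<h+n^2$. Whenever this holds, induction gives $y_{a+t}=z_t$ for $t\le h+n^2$.

If $R$ passes, the phase extends beyond $R$ and we stop. Otherwise binary search finds the largest $h<R$ that passes. Put $b=a+h+n^2$. Then $[a,b-1]$ is regular with $\Lambda$, the vector $y_b$ is known, and $y_{b+1}\ne\Lambda y_b$. Since $b-a\ge n^2\ge2n$, Lemma 4 shows that no other affine permutation makes $[a,b]$ regular. So the next phase starts at $b$.

Each phase costs $O(n^2\log R)$ calls, and a) bounds the number of phases. All vectors handled have entries of absolute value at most $2\|y_0\|+O(\delta(R+n^2))$, which gives the bound on the remaining work. ∎

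**Proof of Theorem 2.** Apply Theorem 1 to the fold (3), with $\delta\le p$. Together with Lemma 4, this gives a).

If a token from $s$ stops at $j$, then just before it stops

$$x_j=x_s-d(s,j)\le D_s-d(s,j)\le2(n-1)\Gamma.$$

Since $x_j(0)\ge-\Gamma$, node $j$ receives at most $2n\Gamma$ tokens. So at most $R=2n^2\Gamma$ tokens are ever lost. After a round in which no token is lost, the sequence $(y_r)$ is constant. It is therefore constant from $R$ on. A call in Theorem 1 b) consists of checking that a vector is an admissible state and simulating $p$ tokens from it. This proves b).

To find the route of token $k$ and the state $x(k)$, put $r=\lfloor(k-1)/p\rfloor$. Read $y_r=y_{\min(r,R)}$ from the phases, and simulate at most $p$ further tokens. The final state is $y_R$.

Finally, suppose that a token from $s$ leaves through the sink $t$ in state $x$. Any later state $x'$ satisfies $x'\ge x$, so Lemma 1 gives $F_s(x')_t\ge F_s(x)_t=1$. Thus all later tokens from $s$ leave as well. The first one that leaves is found by binary search among the tokens of $s$ in the first $R+1$ rounds. The lost tokens of $s$ are exactly those before it. ∎

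**Proof of Corollary 1.** A poll $(i,j,\gamma)$ replaces $x_i$ and $x_j$ by

$$\max\{x_i-1,\ \min\{x_i,\ x_j+\gamma\}\}\quad\text{and}\quad\min\{x_j+1,\ \max\{x_j,\ x_i-\gamma\}\}.$$

It is therefore order preserving on $\mathbb Z^n$. It commutes with the addition of $\mathbf 1$ and preserves $V$, so by Lemma 2 it extends to a fold of $\mathbb R^n$. Injections and $Z$ are folds too. Each operation, followed by $Z$, moves a state by at most $\sqrt2$, so $\delta^2\le2p^2$. Apply Theorem 1 with $K=\mathbb R^n$ and $R=k+2$. ∎

**Proof of Theorem 3.** Put $z=x-x'$, and let the next token be injected at $s$. Let its last node be $a$ in the first run and $b$ in the second; these may be sinks. We have $x_s-x_a=d(s,a)\ge x'_s-x'_a$, so $z_a\le z_s$. In the same way $z_s\le z_b$. Hence

$$z_a\le z_b.\tag{5}$$

The token raises $z_a$ by one unless $a$ is a sink, and lowers $z_b$ by one unless $b$ is a sink.

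Put $f(u)=\sum_{\nu=1}^u(n-\nu)$. We show by induction on time that

$$\sum_{i\in U}z_i\le f(|U|)\quad\text{for all }U\subseteq\mathcal N\setminus\mathcal T.\tag{6}$$

This holds initially. A token can break (6) for a set $U$ of size $u$ only if equality held before, $a\in U$ and $b\notin U$. Then (6) for $U\setminus\{a\}$ gives $z_a\ge n-u$. If $b$ is not a sink, (6) for $U\cup\{b\}$ gives $z_b\le n-u-1$. If $b$ is a sink, then $z_b=0\le n-u-1$, because $u\le n-1$. Both cases contradict (5). Taking $|U|=1$ and exchanging the runs proves the first claim.

Suppose that a token from $s$ leaves in the first run. Then $x_s=D_s$, so from then on $x'_s$ takes only the $n$ values $D_s-n+1,\dots,D_s$. A token from $s$ that is injected when $x'_s=h$ can stop at $j$ only if $x'_j=h-d(s,j)$. It then raises $x'_j$ above this value for good. So at most $n-1$ tokens from $s$ are lost for each value of $h$. ∎

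**Proof of Theorem 4.** We show how an injection list can run a program on bits, and then give a program for each part.

*Encoding.* Let $W$ be a set of nodes, all of them sources, and let every arc inside $W$ have cost $3$. The sink is added later. A vector $x=H\mathbf 1+\beta$, with $\beta\in\{0,1\}^W$, *encodes $\beta$ at level $H$*. Node $i$ is *full* if $\beta_i=1$ and *empty* otherwise.

In the middle of an instruction we write $x_i=H+o_i+\beta_i$, where the *offset* $o_i$ counts the injections made so far at $i$ during that instruction. Suppose that a token is injected at a node $i$ with $o_i\le1+\min_jo_j$. Then $x_i-x_j\le2$ for all $j$, so the token stops at once and $\beta$ is unchanged. We call such a token *idle*. In particular a *sweep*, made of one injection at each node, raises the level by one and preserves $\beta$.

*The basic instruction.* Let $U$ be a set of out-neighbours of $a$. The instruction $\mathrm{PUSH}(a,U)$ consists of the following injections:

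1. one token at each node of $W\setminus U$, including $a$;
2. a second token at $a$;
3. a third token at $a$;
4. one token at each node of $U$, followed by two passes over $W\setminus\{a\}$.

All these tokens are idle except the one in step 3. That token finds

$$x_a-x_j=2+\beta_a-o_j-\beta_j,$$

where $o_j=0$ for $j\in U$ and $o_j=1$ for the other nodes $j\ne a$. So the arc $(a,j)$ is tight exactly when $a$ is full, $j\in U$ and $j$ is empty.

If there is no such arc, the token stops at $a$ and $\beta$ is unchanged. Otherwise it takes one of them, as the choice model prescribes. It stops at the head $j$, because $x_j=H$ is a smallest entry. Now $x_a=H+3$ and $x_j=H+1$, so $a$ has become empty and $j$ full. After step 4 all offsets equal $3$, and the vector encodes the new $\beta$ at level $H+3$.

*Derived instructions.* Call a node *ordinary* if it has an arc to every other node of $W$. For ordinary $a$, put $\mathrm{MOVE}(a,b)=\mathrm{PUSH}(a,\{b\})$. In every choice model, it replaces $(\beta_a,\beta_b)$ by $(\beta_a\wedge\beta_b,\ \beta_a\vee\beta_b)$.

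Half of the nodes of $W$, all ordinary, form a *reservoir*. The others are *working nodes*. We initialize the reservoir so that exactly $|W|/2$ nodes of $W$ are full, and this number never changes. Hence the reservoir has a full node whenever a working node is empty, and an empty node whenever a working node is full.

For a working node $v$, executing $\mathrm{MOVE}(\rho,v)$ for every reservoir node $\rho$ therefore makes $v$ full. Call this $\mathrm{SET}(v)$. If $v$ is ordinary, executing all $\mathrm{MOVE}(v,\rho)$ makes it empty. Call this $\mathrm{CLEAR}(v)$. Neither affects the other working nodes.

*Reading the output.* Fix a program, an ordinary working node $f$, and an integer $R\ge1$. Let one round consist of a sweep that starts at $f$, the program, and another sweep. Suppose that a round has $p$ tokens and raises the level by $h$. Start at level $0$. After $R$ rounds, $x_f=Rh+\beta_f\le Rh+1$. The last token to visit $f$ in these rounds stopped there, so every token that visited $f$ found $x_f\le Rh$.

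Now add a sink $t$ and an arc $(f,t)$ of cost $Rh+1$. This does not alter the first $R$ rounds. Token $k=Rp+1$ is injected at $f$ and finds no tight arc inside $W$. It leaves exactly when $f$ is full after $R$ executions of the program.

To start from the zero state, let $\beta^0$ be the initial bit vector, with $\beta_t^0=0$. Replace $x$ by $x-\beta^0$, and each cost $\gamma_{ij}$ by $\gamma_{ij}-\beta_i^0+\beta_j^0$. Tight arcs are unchanged, the costs inside $W$ lie in $\{2,3,4\}$, and the cost of $(f,t)$ is positive. In both programs below, every node of $W$ is ordinary or has an arc to an ordinary node, so every source reaches $t$.

*a)* Take a 3-CNF formula with $\mu$ clauses. Use one working node for each clause, one for each occurrence of a literal, two nodes $v^+,v^-$ for each variable $v$, and two further nodes $g$ and $f$. All are ordinary, and $f$ is initially full. The program is:

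1. CLEAR all occurrence nodes, all nodes $v^\pm$, and $g$.
2. For each clause, SET its node and PUSH from it to its three occurrence nodes.
3. MOVE from each occurrence node to the node $v^+$ or $v^-$ of its literal.
4. For each variable $v$, execute $\mathrm{MOVE}(v^+,v^-)$ and then $\mathrm{MOVE}(v^+,g)$.
5. Execute $\mathrm{MOVE}(f,g)$.

Step 2 selects one literal in each clause, uniformly and independently. After step 3, a literal node is full exactly when that literal was selected. After $\mathrm{MOVE}(v^+,v^-)$, the node $v^+$ is full exactly when both were full before. So after step 4, $g$ is full exactly when two selected literals are complementary. If there is no such pair, step 5 leaves $f$ empty, and no instruction ever refills $f$. If there is such a pair, $f$ is unchanged.

If the formula is unsatisfiable, $f$ stays full, and token $k$ leaves with probability one. If it is satisfiable, each round selects no complementary pair with probability at least $3^{-\mu}$, independently of earlier rounds. With $R=3^\mu$, token $k$ then leaves with probability at most $(1-3^{-\mu})^R<1/2$. The network, the injection list and the binary expansions of $k$ and $Rh+1$ all have polynomial size.

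*b)* The problem is in PSPACE by direct simulation, since all entries stay below $\Gamma+k+1$ in absolute value.

For hardness, we first show that there are a nonempty set $B$ and an index $u\notin B$ with

$$\varphi(B\cup\{u\})\in B\quad\text{and}\quad\varphi(B\cup\{u\})\ne\varphi(B).\tag{7}$$

Otherwise, deleting an element that is not chosen would never change the choice. Define $\pi_l=\varphi(\{1,\dots,d\}\setminus\{\pi_1,\dots,\pi_{l-1}\})$ for $l=1,\dots,d$. A set whose first element in this order is $\pi_l$ is obtained from $\{\pi_l,\dots,\pi_d\}$ by such deletions. So $\varphi$ would choose $\pi_l$ from it, and $\varphi$ would be ordered. This proves (7). Put $l_0=\varphi(B\cup\{u\})$.

For distinct ordinary working nodes $v$ and $w$, we now implement

$$\beta_w\leftarrow\beta_w\vee\neg\beta_v,\qquad\text{with }\beta_v\text{ unchanged}.\tag{8}$$

Use a new working node $a$ that has exactly $d$ outgoing arcs and uses $\varphi$. Its arc number $u$ goes to $v$. Each other arc $l$ goes to a new ordinary working node $b_l$. All ordinary nodes use ordered rules.

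CLEAR every $b_l$, SET $a$, and execute $\mathrm{PUSH}(a,\{v\}\cup\{b_l:l\in B\})$. The set of tight arcs is $B\cup\{u\}$ if $v$ is empty, and $B$ if $v$ is full. By (7), $v$ is unchanged in both cases, and $b_{l_0}$ becomes full exactly in the first. Then $\mathrm{MOVE}(b_{l_0},w)$ completes (8).

Together with CLEAR, instruction (8) gives NOT and NAND gates that preserve their inputs. A program of polynomial length can thus evaluate any Boolean circuit with equally many inputs and outputs, and copy the outputs back to the inputs.

Take the circuit that computes the next configuration of a polynomial-space Turing machine that halts on all inputs, leaving halting configurations fixed. Initialize the input nodes with the initial configuration. Let $f$ hold the bit that marks acceptance, and let $R$ be an exponential bound on the running time. Then token $k$ leaves exactly when the machine accepts. ∎

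**Proof of Theorem 5.** A circuit of $\mathcal G_E$ projects to a closed walk of $\mathcal G$, so it has positive length. A feasible path from $s$ to a sink lifts to a path from $s^0$ to a sink. The arcs leaving $i^c$ inherit the order of the arcs leaving $i$. Thus $\mathcal G_E$ satisfies the hypotheses of Theorem 2, which gives a).

For b), take one source, one sink, $p=1$, positive costs and zero initial state. By Theorem 2 b), token $k=2n_E^2\Gamma+1$ leaves, and this $k$ has polynomial bit length. The token follows a tight path, hence a shortest path from $s^0$ to the sinks of $\mathcal G_E$. Its route in $\mathcal G$ is thus a shortest feasible walk. It is a path, since deleting a circuit would shorten it and keep it feasible. Deciding whether a feasible path of at most a given length exists is NP-complete for positive integer data [18, Problem ND30]. The existence of some feasible path can be checked beforehand in polynomial time, so computing this route is NP-hard. ∎
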